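# Strategic price volatility in two-settlement power markets

Claude

*Autonomous unpublished manuscript*

**Abstract** Kannan, Shanbhag and Kim analyze a stochastic two-settlement Nash–Cournot market with affine prices, assuming that each forward slope is at least a quarter of the expected spot slope. We ask whether adding firms makes this market competitive when the assumption fails. On any network, we bound the fluctuations of every coarse correlated equilibrium from below, in terms of the room that firms have to vary sales at constant marginal cost. We then let the number of firms grow at a single node without deviation penalties, with finitely many generator types whose quadratic costs share a linear coefficient. Above an explicit forward slope, all mixed Nash equilibria become competitive. Below it, none do. If spot demand is also ample and there is no tie between types, prices converge to an explicit Poisson law with a negative forward premium. With one scenario and identical linear-cost generators, virtual bidding removes this premium but raises the limiting spot price variance.

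## 1 Introduction

The growth of wind power has increased the importance of real-time settlement, and with it the concern about price volatility. Volatility is usually attributed to weather and outages. Strategic distortions are expected to fade as participants are added, since Cournot outcomes approach competitive ones in the absence of scale economies [15].

Game-theoretic models of forward trading go back to Allaz and Vila [1], and networked versions under uncertainty appear in [7, 16]. Kannan, Shanbhag and Kim [8] obtain a tractable model by letting firms choose forward and spot sales simultaneously, with a separate affine price in each market. Their existence theorem and algorithms require the forward slope $b_i^0$ and the spot slopes $b_i^\omega$ at each node to satisfy

$$b_i^0\ \ge\ \tfrac14\,\mathbb E b_i^\omega. \tag{1}$$

This excludes forward markets that are more than four times as deep as the spot market. In such a market a generator can gain by overselling forward and then depressing the price at which it buys back. Condition (1) thus resembles the no-manipulation conditions of [6], and it does not involve the number of firms. We ask whether competition can take its place. There are two contributions.

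1. For the full model, with congestion, heterogeneous firms and deviation penalties, we bound the fluctuations of all coarse correlated equilibria (Theorem 1). If (1) holds strictly, prices depend on the scenario alone. If it fails at one node, and firms can vary their sales there at constant marginal cost, the variance of forward volume has an explicit floor. The constant in the floor is sharp and does not shrink with the size of the violation.

2. For one node without penalties, and finitely many types with a common linear cost coefficient, we study all mixed Nash equilibria, symmetric or not, as firms are added (Theorem 2). We locate the slope at which the competitive limit breaks down. Below it, given ample spot demand and no tie between types, we identify the limiting price law.

For Cournot games with affine prices and concave profits, Nadav and Piliouras [12] and Harks and von Falkenhausen [5] showed that coarse correlation cannot make prices random. Theorem 1(a) is a modest extension of their results; our subject is the nonconcave case.

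The closest economic precedent is Kumar and Seppi [9], where manipulators of cash-settled futures randomize and still affect liquidity when they are numerous. Related models appear in [10, 11]. These rest on asymmetric information, which is absent here. Random participation is also familiar from entry games with fixed costs [3], but those games have asymmetric pure equilibria as well. Here costs are convex, and yet below the threshold every equilibrium of a large market is random. Finally, virtual bidding is known to close the forward–spot price gap [2, 17], without necessarily aligning quantities [2]. We find that it can also increase volatility.

Section 2 describes the model and Sect. 3 treats general networks. Section 4 studies markets with many firms, and Sect. 5 draws out the consequences. Section 6 summarizes.

## 2 Model

We use the market of [8], with a finite scenario set $\Omega$ and the notation of Table 1.

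**Table 1** Variables and parameters

| Symbol | Meaning |
|---|---|
| $x_{ij},\ s_{ij}^\omega,\ y_{ij}^\omega$ | Forward sales, spot sales and generation of firm $j$ at node $i$ |
| $X_i,\ S_i^\omega$ | Forward and spot sales summed over the $J$ firms |
| $C_{ij}^\omega,\ f_{ij}^\omega$ | Generation cost and deviation penalty |
| $w_i^\omega$ | Wheeling fee |
| $Q_{l,i},\ T_l^\omega$ | Distribution factor and limit of line $l$ |
| $\mathbb E$ | Average over scenarios |
| $\mathbf E$ or a bar, $\operatorname{Var}$ | Mean and variance over the players' randomization |

For all quantities, prices are

$$p_i^0=a_i^0-b_i^0X_i,\qquad p_i^\omega=a_i^\omega-b_i^\omega S_i^\omega. \tag{2}$$

Firm $j$ has sales $z_j=(x_j,s_j)$ and decision $\xi_j=(z_j,y_j)$. Its feasible set $\Xi_j$ is given by $z_j\ge0$, $0\le y_{ij}^\omega\le cap_{ij}^\omega$ and $\sum_i s_{ij}^\omega=\sum_i y_{ij}^\omega$. Put $Z=\sum_jz_j$, $r_j=s_j-y_j$ and $r=\sum_jr_j$. The system operator maximizes $w\cdot r=\sum_i\mathbb E w_i^\omega r_i^\omega$ over

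$$\mathcal R=\Big\{r:\ \Big|\sum_iQ_{l,i}r_i^\omega\Big|\le T_l^\omega\ \text{ for all } l,\omega\Big\}.$$

We use the inner product $\langle z,z'\rangle=\sum_i(x_ix_i'+\mathbb E s_i^\omega s_i'^\omega)$. Define a vector $a$ and a linear map $B$, node by node, by

$$a=(a_i^0-\mathbb Ea_i^\omega,\ a_i^\omega),\qquad Bz=(b_i^0x_i-\mathbb E b_i^\omega s_i^\omega,\ b_i^\omega s_i^\omega).$$

Then $a-BZ$ lists the forward premia $p_i^0-\mathbb Ep_i^\omega$ and the spot prices. The profit of firm $j$ is

$$\pi_j=\langle a-BZ,z_j\rangle-H_j(\xi_j)-w\cdot r_j, \tag{3}$$

where $H_j=\sum_i\mathbb E[C_{ij}^\omega(y_{ij}^\omega)+f_{ij}^\omega(s_{ij}^\omega-x_{ij})]$. The part of revenue that is quadratic in the firm's own sales is

$$q(z)=-\langle Bz,z\rangle=\sum_i\Big(\eta_ix_i^2-\mathbb E b_i^\omega\big(s_i^\omega-\tfrac12x_i\big)^2\Big),\qquad \eta_i=\tfrac14\mathbb Eb_i^\omega-b_i^0. \tag{4}$$

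Condition (1) says that $\eta_i\le0$.

**Definition 1** (Stationary point) A feasible pair $(\hat\xi,\hat w)$ is stationary if $\hat r$ maximizes $\hat w\cdot r$ over $\mathcal R$ and, for all $j$ and $\xi_j\in\Xi_j$,

$$\langle a-B\hat Z-B^*\hat z_j,\ z_j-\hat z_j\rangle\le H_j(\xi_j)-H_j(\hat\xi_j)+\hat w\cdot(r_j-\hat r_j). \tag{5}$$

Here $B^*$ is the adjoint of $B$. These are the first-order conditions solved in [8].

**Definition 2** (Equilibria) A bounded random pair $(\xi,w)$ with $\xi_j\in\Xi_j$ is a *coarse correlated equilibrium* (CCE) if

(i) no firm can raise $\mathbf E\pi_j$ by switching to a fixed decision, and

(ii) $\bar r\in\mathcal R$ and $\mathbf E[w\cdot r]\ge\bar w\cdot r'$ for all $r'\in\mathcal R$.

It is a *mixed Nash equilibrium* if, in addition, the $\xi_j$ are independent and $w$ is nonrandom.

Condition (ii) requires the line limits only on average. It holds in particular when the fees clear the network in every realization, so our bounds cover both conventions.

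## 3 Analysis

The following assumption is in force throughout. Condition (1) is not part of it.

**Assumption 1**

(A1) Slopes, line limits and scenario probabilities are positive, and capacities are finite.

(A2) The functions $C_{ij}^\omega$ and $f_{ij}^\omega$ are finite and convex on $\mathbb R$, and $f_{ij}^\omega$ is minimized at zero.

We first check, by a fixed-point argument in the style of [14], that the objects of study exist.

**Proposition 1** (Existence) *There exist a stationary point and a mixed Nash equilibrium.*

*Proof* Choose $M$ larger than total capacity in every scenario, and such that $a_i^0-b_i^0M$ is below every attainable value of $\mathbb Ep_i^\omega$. Where $x_{ij}\ge M$, revenue has a negative derivative in $x_{ij}$ and penalties are nondecreasing in $x_{ij}$. We may therefore impose $x_{ij}\le M$, which makes each $\Xi_j$ a polytope.

Let $F_j$ be affine and let $h_j$ be continuous and concave. By Kakutani's theorem, some $\xi^*$ maximizes $\sum_j[\langle F_j(\xi^*),z_j\rangle+h_j(\xi_j)]$ subject to $\xi_j\in\Xi_j$ and $r\in\mathcal R$. The point $\xi=0$ satisfies the line limits strictly. Hence Lagrange multipliers give a fee $w$ such that $r^*$ maximizes $w\cdot r$ on $\mathcal R$ and each $\xi_j^*$ maximizes its own summand minus $w\cdot r_j$.

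The choice $F_j=a-BZ-B^*z_j$, $h_j=-H_j$ gives a stationary point. Next take $F_j=a-B(Z-z_j)$ and let $h_j$ be the concave envelope of $q-H_j$, which is continuous on a polytope [13, Theorem 10.2]. Each $\xi_j^*$ is the mean of a finite lottery attaining the envelope. Played independently, these lotteries are mutual best responses. □

Given a CCE, we call $\hat\xi$ a *reference point* if it is either the mean $\bar\xi$ or the decision vector of a stationary point.

**Lemma 1** *Let $\hat\xi$ be a reference point of a CCE. For each $j$, let $\xi_j'$ be a finite lottery on $\Xi_j$ with mean $\hat\xi_j$. Then*

$$\mathbf E\,q(Z-\hat Z)\ \ge\ \sum_jG_j,\qquad G_j=\mathbf E\big[q(z_j'-\hat z_j)-H_j(\xi_j')+H_j(\hat\xi_j)\big]. \tag{6}$$

*Proof* In the firm's own decision, $\pi_j$ is an affine function plus $q-H_j$. An independent draw of $\xi_j'$ therefore earns $G_j$ more than $\hat\xi_j$. By (i), $\mathbf ED_j\ge G_j$, where

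$$\begin{aligned}D_j&=\pi_j(\xi,w)-\pi_j(\hat\xi_j,\xi_{-j},w)\\&=\langle a-BZ-B^*\hat z_j,\ z_j-\hat z_j\rangle-H_j(\xi_j)+H_j(\hat\xi_j)-w\cdot(r_j-\hat r_j).\end{aligned}$$

If $\hat\xi$ is stationary, (5) gives $\sum_jD_j\le q(Z-\hat Z)-(w-\hat w)\cdot(r-\hat r)$. Moreover,

$$\mathbf E\,(w-\hat w)\cdot(r-\hat r)=\big(\mathbf E[w\cdot r]-\bar w\cdot\hat r\big)+\hat w\cdot(\hat r-\bar r)\ge0 .$$

If $\hat\xi=\bar\xi$, Jensen's inequality gives $\sum_j\mathbf ED_j\le\mathbf Eq(Z-\bar Z)-\mathbf E[w\cdot(r-\bar r)]$, and the last expectation is nonnegative by (ii). □

Let $e$ be a direction that raises $x_{ij}$ by 2 and every $s_{ij}^\omega$ by 1, adjusts generation accordingly, and leaves the firm's other sales unchanged. Firm $j$ has *leeway* $(\ell_j,R_j)\ge0$ at node $i$ if, for some such $e$, the segment $\{\hat\xi_j+\tau e:-\ell_j/2\le\tau\le R_j\}$ is feasible and $H_j$ is affine on it. Thus $\ell_j$ is a forward volume that can be unwound, and $R_j$ is spare capacity. Every firm has leeway $(0,0)$.

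**Theorem 1** (Volatility on a network) *Consider any CCE.*

*(a) If $\eta_k<0$ at every node, then $Z=\hat Z$ almost surely, for every stationary point.*

*(b) Let $\eta_i>0$, and let the firms have leeways $(\ell_j,R_j)$ at node $i$ at a reference point. Then*

$$\sum_k\max\{\eta_k,0\}\ \mathbf E(X_k-\hat X_k)^2\ \ge\ 2\eta_i\sum_j\ell_jR_j. \tag{7}$$

*If $i$ is the only node at which (1) fails, then*

$$\mathbf E(X_i-\hat X_i)^2\ge2\sum_j\ell_jR_j,\qquad \mathbf E\big(\mathbb Ep_i^\omega-\mathbb E\hat p_i^\omega\big)^2\ge2b_i^0\,\mathbb E[b_i^\omega]\sum_j\ell_jR_j. \tag{8}$$

*Proof* (a) Apply (6) with $\xi_j'=\hat\xi_j$. By (4), $q$ is negative definite.

(b) Let $\tau$ take the values $-\ell_j/2$ and $R_j$ with mean zero, so that $\mathbf E\tau^2=\ell_jR_j/2$. Since $q(e)=4\eta_i$, the lottery $\hat\xi_j+\tau e$ has $G_j=2\eta_i\ell_jR_j$. Now (4) and (6) give (7), and hence the first part of (8).

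For the second part, put $v=\mathbb Eb_i^\omega s_i^\omega$. By Cauchy–Schwarz, the $i$th term of $q$ is at most

$$-b_i^0x_i^2+x_iv-\frac{v^2}{\mathbb Eb_i^\omega}\ \le\ \frac{\eta_iv^2}{b_i^0\,\mathbb Eb_i^\omega}.$$

The other terms are nonpositive, so (6) applies again. □

For example, suppose (1) fails only at $i$, and that at the equilibrium mean every firm has leeway $(\bar x_{ij},R)$. Then $\operatorname{Var}X_i\ge2R\bar X_i$. Neither $J$ nor $\eta_i$ appears in this bound.

## 4 Markets with many firms

We now add firms while holding demand fixed.

**Assumption 2**

(A3) There is one node and there are no deviation penalties.

(A4) Firms belong to finitely many types. Type $t$ has capacities $K_t^\omega>0$ and costs $c^\omega y+\frac12d_t^\omega y^2$, with $d_t^\omega\ge0$. The number of firms of each type tends to infinity with $J$.

(A5) The competitive volumes $X_c=(a^0-\mathbb Ec^\omega)/b^0$ and $S_c^\omega=(a^\omega-c^\omega)/b^\omega$ are positive.

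The competitive prices are $p^0=\mathbb Ec^\omega$ and $p^\omega=c^\omega$. A firm of type $t$ chooses $z$ in $\mathcal Z_t=\{x\ge0,\ 0\le s^\omega\le K_t^\omega\}$. We suppress $\omega$ under $\mathbb E$ and define

$$\gamma_t^\omega=b^\omega+\tfrac12d_t^\omega,\qquad \beta_t=\mathbb E\frac{b^2}{4\gamma_t},\qquad g_t(z)=-b^0x^2+\mathbb E[bxs-\gamma_ts^2]. \tag{9}$$

Thus $g_t\le q$ is the profit of a firm whose rivals sell exactly the competitive volumes.

### 4.1 Nash equilibria

The limit is governed by the position with the largest profit per unit sold forward.

**Lemma 2** *If $b^0\ge\beta_t$, then $g_t\le0$, and $g_t$ is negative definite when $b^0>\beta_t$. If $b^0<\beta_t$, then $g_t(z)/x$ has a positive maximum $\delta_t$ on $\mathcal Z_t\cap\{x>0\}$. The maximizer is the unique solution of*

$$s^\omega=\min\Big\{\frac{b^\omega x}{2\gamma_t^\omega},\,K_t^\omega\Big\},\qquad \mathbb E[\gamma_ts^2]=b^0x^2,\qquad x>0. \tag{10}$$

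*Proof* We have $g_t=(\beta_t-b^0)x^2-\mathbb E\gamma_t\big(s-bx/(2\gamma_t)\big)^2$. This gives the first claim and the optimal $s$ for each $x$. The function $\psi(x)=\max_sg_t$ has derivative $\mathbb E[bs]-2b^0x$, so

$$(\psi/x)'=\mathbb E[\gamma_ts^2]/x^2-b^0 .$$

This equals $\beta_t-b^0$ until a capacity binds, and then decreases strictly to $-b^0$. Finally, $\psi/x\to0$ as $x\to0$. □

Put $\delta_t=0$ when $b^0\ge\beta_t$, and let $\beta=\max_t\beta_t$ and $\delta=\max_t\delta_t$. If some type has linear costs, then $\beta=\frac14\mathbb Eb$, the threshold in (1).

**Theorem 2** (Limits of Nash equilibria) *Suppose (A1)–(A5) hold, and consider any sequence of mixed Nash equilibria with $J\to\infty$.*

*(a) If $b^0>\beta$, prices converge in mean square to the competitive prices.*

*(b) If $b^0<\beta$, then $\liminf\operatorname{Var}p^0>0$ and $\liminf\operatorname{Var}(\mathbb Ep^\omega)>0$. Every limit law of the prices is nondegenerate and infinitely divisible. In particular, there is no pure equilibrium for large $J$.*

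*(c) Suppose $b^0<\beta$ and spot demand is ample, in the sense that*

$$X_c+\frac{2\eta}{(b^0)^2}\max_t\mathbb E[bK_t]\ \le\ 2\min_\omega S_c^\omega. \tag{11}$$

*Then $\bar p^\omega\to c^\omega$ and $\bar p^0\to\mathbb Ec-\delta$. Suppose also that a single type attains $\delta$, and let $z_*=(x_*,s_*)$ be its solution of (10). Then, jointly in distribution and with the first two moments,*

$$p^0\to a^0-b^0x_*N,\qquad p^\omega\to c^\omega-b^\omega s_*^\omega(N-\lambda), \tag{12}$$

*where $N$ is Poisson with mean $\lambda=(X_c+\delta/b^0)/x_*$.*

*Proof* See appendix. □

Condition (11) holds if $X_c<2\min_\omega S_c^\omega$ and either $\eta$ or the individual capacities are small. In (12), a Poisson number of firms take the position $z_*$ and supply the whole forward market. The others meet the remaining spot demand in vanishing amounts.

### 4.2 Coarse correlated equilibria

Limit points of the empirical distributions of bounded no-regret play are CCE. The next result shows that, with linear costs, neither such learning nor a coordinating device removes the volatility.

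**Theorem 3** (Variance floor) *Suppose (A1)–(A5) hold, $\eta>0$, and some type has linear costs and capacity at least $K>0$ in every scenario. Then every sequence of CCE satisfies*

$$\liminf_{J\to\infty}\operatorname{Var}X\ \ge\ 2K\min\Big\{X_c,\ 2\min_\omega S_c^\omega\Big\}.$$

*Proof* See appendix. □

## 5 Insights

By the *basic market* we mean the case of Assumption 2 with one scenario, one type and linear costs. It has no exogenous uncertainty.

### 5.1 Forward commitments

In the basic market with $b^0<b/4$, (10) gives

$$s_*=K,\qquad x_*=K\sqrt{b/b^0},\qquad \delta=K\big(b-2\sqrt{bb^0}\big).$$

Under (11), risk-neutral firms therefore sell forward although the mean premium is negative. In the experiments of [8], this happened only in the presence of deviation penalties.

Fix $X_c<2S_c$ and let $b^0\uparrow b/4$. Then (11) eventually holds, $\delta\to0$, and the limiting variance of $X$ is

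$$x_*(X_c+\delta/b^0)\ \longrightarrow\ 2KX_c .$$

For $b^0>b/4$ the variance is zero, by Theorem 1(a). The limiting variance thus jumps at the threshold, and the constant 2 in Theorem 3 cannot be increased.

The same example shows that (8) is sharp. For large $J$ there is a symmetric interior stationary point, given by $(B+B^*/J)\hat Z=B(X_c,S_c)$. It has $\hat Z\to(X_c,S_c)$ and leeways $(\hat X/J,\ K-\hat S/J)$. Let $J\to\infty$ and then $b^0\uparrow b/4$. Both sides of the first inequality in (8) tend to $2KX_c$, and both sides of the second tend to $b^2KX_c/2$.

### 5.2 Wind power penetration

Suppose $b^\omega$ and $d_t^\omega$ do not depend on $\omega$. The quantity $\max_{0\le s\le K}(bxs-\gamma_ts^2)$ is concave in $K$, so a mean-preserving spread of $K_t^\omega$ cannot increase $\delta_t$. As long as $b^0<\beta$ and (11) hold, more variable capacity therefore weakly raises the limiting premium $-\delta$ and weakly lowers the mean forward volume. Under the same conditions, adding a wind type with $\delta_t<\delta$ leaves (12) unchanged, however many such firms enter.

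### 5.3 Policy insights

A negative premium invites virtual bidding. We model it by allowing forward positions of either sign and adding any number of traders without capacity.

**Proposition 2** (Virtual bidding) *In the basic market with $\eta>0$ and virtual bidding, mixed Nash equilibria exist. Along any sequence of them with $J\to\infty$ generators, the mean premium tends to zero and the spot price variance tends to*

$$b^2K\,(S_c+\eta K/b^0).$$

*This is at least every limiting spot price variance of Nash equilibria without virtual bidding, and strictly larger if (11) holds.*

*Proof* Let $\mu^0$ be the mean premium, let $\mu^1=b(S_c-\bar S)$, and let $M\ge J$ be the number of participants. Averaging the first-order condition in $x_j$ gives $b^0\bar x_j=\mu^0$ for every participant. Hence $(M+1)\mu^0=b^0X_c-\mu^1$. After optimizing over $x$, generator $j$ earns

$$(\mu^1+b\bar s_j)s-bs^2+\frac{(2\mu^0-b\bar s_j+bs)^2}{4b^0}.$$

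This is strictly convex in $s$, so only the outputs $0$ and $K$ are used. The gain from choosing $K$ is $K(\Gamma-\kappa\bar s_j)$, where

$$\Gamma=\mu^1+\frac{b}{b^0}(\mu^0+\eta K),\qquad \kappa=\frac{b^2}{2b^0}-b>0 .$$

Thus every $\bar s_j$ equals the projection of $\Gamma/\kappa$ on $[0,K]$, and $S/K$ is binomial. Conversely, this scalar equation has a solution by continuity, and any solution defines an equilibrium.

As $J\to\infty$,

$$\Gamma=(1+o(1))\,b(S_c-\bar S)+b\eta K/b^0+o(1).$$

If $\Gamma\le0$, then $\bar S=0$, which contradicts this formula for large $J$. So $\Gamma>0$, and therefore $\bar S$ is bounded. It follows that $\bar s_j\to0$, $\Gamma\to0$, $\mu^0\to0$ and $\bar S\to S_c+\eta K/b^0$. The binomial variance gives the stated limit.

Without virtual bidding, Lemma 5 in the appendix bounds each limiting variance by $b^2K\bar S$, where $\bar S=S_c-\mu^1/b$. By the proof of Theorem 2(b), some best response to the limiting margins has $s>0$ and zero profit. Since $\mu^0\le0$, this gives $0\le\mu^1s+b\eta s^2/b^0$. Hence $\bar S\le S_c+\eta K/b^0$. Under (11), $\bar S=S_c$. □

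When $X_c=S_c$ and $b^0$ is just below $b/4$, virtual bidding roughly doubles the limiting spot price variance.

Quadratic deviation penalties, by contrast, restore concavity. Take $f(u)=\frac\rho2u^2$, where $u=s-x$. At each node, $q$ minus the expected penalty equals $-b^0x^2-\mathbb E[bxu+(b+\frac\rho2)u^2]$. This is concave when $b^0\ge\mathbb E[b^2/(4b+2\rho)]$. If that holds at all nodes of a network, every stationary point is again a pure equilibrium.

## 6 Summary

Condition (1) was introduced to obtain convexity and monotonicity, but it also governs price volatility. Its strict form rules out strategic randomness in prices on any network, while its failure forces randomness wherever firms have leeway. In the single-node markets of Sect. 4, adding firms yields competitive prices above the slope $\beta$ and persistent volatility below it.

We have not treated the boundary $b^0=\beta$ or identified the limit law on congested networks. When (11) fails or types are tied, we prove persistent volatility but not uniqueness of the limit.

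## Appendix

Assumptions 1 and 2 hold throughout. For $z\ge0$, write $|z|=x+\mathbb Es$. Let $Z_c=(X_c,S_c)$, and let

$$\mu=B(Z_c-\bar Z)=(\bar p^0-\mathbb E\bar p^\omega,\ \bar p^\omega-c^\omega)$$

be the vector of mean margins, with components $\mu^0$ and $\mu^\omega$. Then

$$\bar S^\omega=S_c^\omega-\mu^\omega/b^\omega,\qquad \bar X=X_c-(\mu^0+\mathbb E\mu^\omega)/b^0. \tag{13}$$

Define $U_t(\mu,z)=\langle\mu,z\rangle+g_t(z)$. A firm $j$ of type $t$ that deviates to $z$ earns $U_t(\mu+B\bar z_j,z)$. Let $\mathrm{BR}_t(\mu)$ be the set of maximizers of $U_t(\mu,\cdot)$ on $\mathcal Z_t$. This correspondence is locally bounded and has a closed graph. Each maximizer satisfies

$$s^\omega=\Pi_{[0,K_t^\omega]}\Big(\frac{\mu^\omega+b^\omega x}{2\gamma_t^\omega}\Big),\qquad\text{and}\qquad \mathbb E[bs]=2b^0x-\mu^0\ \text{ if }x>0, \tag{14}$$

where $\Pi$ denotes projection. In particular, $s$ is a nondecreasing function of $x$ on $\mathrm{BR}_t(\mu)$.

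**Lemma 3** *Put $V=\mathbf Eq(Z-\bar Z)$. Every CCE satisfies $V\ge-\langle\mu,\bar Z\rangle$. Consider a sequence of CCE with $V\le C(1+|\bar Z|)$ for a constant $C$; every sequence of mixed Nash equilibria is of this kind. Then $\bar Z$ is bounded, and each limit point satisfies*

$$U_t(\mu,\cdot)\le0\ \text{ on }\mathcal Z_t\ \text{ for all }t,\qquad \mu\le0,\qquad \bar Z\ge Z_c .$$

*Proof* Total expected profit is at most $\langle\mu,\bar Z\rangle+V$. Hence, for any feasible deviations $\zeta_j$,

$$\langle\mu,\bar Z\rangle+V\ \ge\ \sum_jU_{t(j)}(\mu+B\bar z_j,\zeta_j). \tag{15}$$

Taking $\zeta_j=0$ gives the first claim.

Fix $0<\epsilon<\min\{1,4b^0/\mathbb Eb\}$ and take $\zeta_j=((1-\epsilon)\bar X/J,\,0)$. Then (15) becomes

$$-\epsilon\mu^0\bar X-\mathbb E[\mu^\omega\bar S^\omega]\ \le\ V+O(|\bar Z|^2/J).$$

The left side is a linear function of $\bar Z$ plus $\epsilon b^0\bar X^2-\epsilon\bar X\,\mathbb E[b\bar S]+\mathbb E[b\bar S^2]$. This form is positive definite, so $\bar Z$ is bounded.

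Next let the $J_t$ firms of type $t$ deviate to a fixed $\zeta$, and all others to $0$. The right side of (15) is $J_tU_t(\mu,\zeta)+O(1)$, and the left side is bounded above. Thus $U_t(\mu,\zeta)\le0$ in the limit. Taking small multiples of the coordinate vectors gives $\mu\le0$, and (13) gives $\bar Z\ge Z_c$.

Finally, $q(z)\le(\mathbb E[bs])^2/(4b^0)$. In a Nash equilibrium, independence and the capacity bounds therefore give $4b^0V\le\sum_j\operatorname{Var}(\mathbb E[bs_j])=O(|\bar Z|)$. □

The next lemma is the key step. It shows that no firm keeps a positive mean position in the limit, which excludes equilibria in which a few designated firms hold the large positions.

**Lemma 4** *Suppose $U_t(\mu,\cdot)\le0$ on $\mathcal Z_t$. If a probability measure $\sigma$ has mean $m$ and is supported on $\mathrm{BR}_t(\mu+Bm)$, then $m=0$.*

*Proof* As above, $\mu\le0$. Write $m=(\bar x,\bar s)$ and $\mu'=\mu+Bm$.

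If $\bar x=0$, then $\sigma$ is a point mass by (14). A positive $\bar s^\omega$ would satisfy $2\gamma_t^\omega\bar s^\omega\le\mu^\omega+b^\omega\bar s^\omega$, which is impossible. So $m=0$.

Suppose $\bar x>0$. The $\sigma$-mean of $\partial_xU_t(\mu',z)$ is $\mu^0-b^0\bar x<0$. Hence at some support point $z_0$, the gradient $h=\nabla_zU_t(\mu',z_0)$ has forward component $h^0<0$. Optimality forces $z_0=(0,s_0)$. By (14), every other support point $z$ has $x>0$ and $z\ge z_0$, so $z-z_0\in\mathcal Z_t$. Both points are optimal and $\mathcal Z_t$ is a box, so

$$g_t(z-z_0)=-\langle h,z-z_0\rangle\ \ge\ -h^0x\ >\ 0 .$$

Thus $z-z_0$ lies in $\{x>0,\ q>0\}$, which by (4) is an open convex cone. Such points carry positive mass, since $\bar x>0$. Therefore $n=m-z_0\ge0$ satisfies $q(n)>0$.

Now let an outside firm, facing the margins $\mu$, play $z-z_0$ with $z$ drawn from $\sigma$. Since $\mu-h=-Bn+B^*z_0+(0,d_ts_0)$, it earns

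$$\int U_t(\mu,z-z_0)\,d\sigma=\langle\mu-h,n\rangle=q(n)+\mathbb E\big[(b^\omega+d_t^\omega)s_0^\omega n^\omega\big]>0 .$$

This contradicts the hypothesis. □

The passage to the limit uses the classical argument for sums of small independent terms [4].

**Lemma 5** *Every sequence of mixed Nash equilibria has a subsequence along which the means converge, to $(\bar Z,\mu)$ say, with the following property. Let $\mathcal A=\bigcup_t\mathrm{BR}_t(\mu)$. There is a measure $\nu$ on $\mathcal A\setminus\{0\}$ such that, for all $u$,*

$$\mathbf Ee^{\mathrm i\langle u,Z-\bar Z\rangle}\to\exp\int\big(e^{\mathrm i\langle u,z\rangle}-1-\mathrm i\langle u,z\rangle\big)d\nu,\qquad \operatorname{Var}\langle u,Z\rangle\to\int\langle u,z\rangle^2d\nu .$$

*Moreover,*

$$\int z\,d\nu\le\bar Z,\quad\text{with equality in each coordinate in which }\mu\text{ is negative.} \tag{16}$$

*Proof* By Lemma 3 we may assume that $(\bar Z^J,\mu^J)$ converges. The law $\sigma_j$ of $z_j$ is supported on $\mathrm{BR}_{t(j)}(\mu^J+B\bar z_j)$, so all supports lie in one compact set.

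We have $\max_j|\bar z_j|\to0$, since otherwise a weak limit of the laws of firms of one type would contradict Lemma 4. Hence the supports eventually lie in any neighborhood of $\mathcal A$, and $\sum_j|\bar z_j|^2\to0$.

The measures $\theta^J=|z|\sum_j\sigma_j$ have bounded mass $|\bar Z^J|$. Pass to a weak limit $\theta$, which is supported on $\mathcal A$, and put $d\nu=d\theta/|z|$ off the origin. Since $\mathbf Ee^{\mathrm i\langle u,z_j\rangle}=1+O(|\bar z_j|)$, independence gives

$$\mathbf Ee^{\mathrm i\langle u,Z-\bar Z^J\rangle}=\exp\Big(\int\frac{e^{\mathrm i\langle u,z\rangle}-1-\mathrm i\langle u,z\rangle}{|z|}\,d\theta^J+o(1)\Big),$$

$$\operatorname{Var}\langle u,Z\rangle=\int\frac{\langle u,z\rangle^2}{|z|}\,d\theta^J+o(1).$$

Both integrands extend continuously by zero at the origin, which proves the two limits.

For a coordinate $k$, we have $\bar Z_k^J=\int(z_k/|z|)\,d\theta^J$. The integrand, set to zero at the origin, is bounded and lower semicontinuous. This gives the inequality in (16).

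If $\mu_k<0$, the derivative of each $U_t$ in $z_k$ is negative near $(\mu,0)$. So $z_k=0$ on the supports of $\theta$ and, for large $J$, of $\theta^J$, within a fixed neighborhood of the origin. The integrand is continuous elsewhere, and equality follows. □

### Proof for Theorem 2

It suffices to consider subsequences as in Lemma 5. If $\nu=0$, then (16) and $\bar Z\ge Z_c>0$ force $\mu=0$.

(a) Each $g_t$ is negative definite and $\mu\le0$, so $\mathcal A=\{0\}$. Hence $\nu=0$ and $\mu=0$. The variances vanish and the means are competitive.

(b) If $\nu=0$, then $\mu=0$, and Lemma 3 gives $g_t\le0$ on $\mathcal Z_t$ for all $t$. This contradicts Lemma 2, so $\nu\ne0$. By (14) and $\mu\le0$, every nonzero point of $\mathcal A$ has $x>0$ and $\mathbb E[bs]\ge2b^0x>0$. The claims follow from Lemma 5.

(c) Let $\tilde z\in\mathcal A$ have the largest forward component, which is positive by (b). We claim that $\mu^\omega+b^\omega\tilde x>0$ for every $\omega$. This is clear if $\mu^\omega=0$. If $\mu^\omega<0$, then by (16) some point of $\mathcal A$ has $s^\omega>0$, and the claim follows from (14).

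Consequently, (14) gives $-\mu^\omega\le b^\omega(\tilde x-2\tilde s^\omega)$ for all $\omega$. It also gives $-\mu^0=\mathbb E[b\tilde s]-2b^0\tilde x\ge0$. Therefore

$$-\mu^0-\mathbb E\mu^\omega\ \le\ (\mathbb Eb-2b^0)\tilde x-\mathbb E[b\tilde s]\ \le\ 4\eta\tilde x\ \le\ \frac{2\eta}{b^0}\max_t\mathbb E[bK_t].$$

By (11) and (13), $\bar X\le2\min_\omega S_c^\omega$.

Suppose some $\mu^\omega$ is negative. Since $s^\omega\le x/2$ on $\mathcal A$, (13) and (16) give

$$S_c^\omega<\bar S^\omega=\int s^\omega d\nu\le\tfrac12\int x\,d\nu\le\tfrac12\bar X,$$

a contradiction. Hence $\mu^\omega=0$ for all $\omega$.

Now $U_t(\mu,z)=\mu^0x+g_t(z)$. This is nonpositive for all types and vanishes at a point with $x>0$. So $\mu^0=-\delta$, and every nonzero point of $\mathcal A$ solves (10) for a type attaining $\delta$.

If there is only one such type, $\nu$ is a point mass at $z_*$, of weight $\lambda$ say. Since $\mu^0<0$, (13) and (16) give $\lambda x_*=\bar X=X_c+\delta/b^0$. By Lemma 5, $Z-\bar Z$ converges to $(N-\lambda)z_*$. This limit does not depend on the subsequence, which proves (12). □

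### Proof for Theorem 3

We may assume that the lower limit is finite, and pass to a subsequence attaining it. By (4), $V\le\eta\operatorname{Var}X$, so Lemma 3 applies and we may assume that $(\bar Z,\mu)$ converges.

The position $\zeta$ with $x=2K$ and $s^\omega=K$ is feasible for the linear-cost type, and $q(\zeta)=4\eta K^2$. Hence $-\langle\mu,\zeta\rangle\ge4\eta K^2$ in the limit. With $L=\min\{X_c,2\min_\omega S_c^\omega\}$, we have $\bar Z\ge Z_c\ge\frac{L}{2K}\zeta$ and $\mu\le0$. Therefore

$$\eta\lim\operatorname{Var}X\ \ge\ -\langle\mu,\bar Z\rangle\ \ge\ -\frac{L}{2K}\langle\mu,\zeta\rangle\ \ge\ 2\eta KL .\qquad\square$$
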